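# A Short Analysis of the Tsallis-INF Algorithm in Adversarial Regimes with a Self-Bounding Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret bounds of Masoudian and Seldin (2021) for Tsallis-INF. Under a $(\Delta,C,T)$ self-bounding constraint these bounds are of order
$$S\log_+\frac{(K-1)T}{S^2}+\sqrt{CS\log_+\frac{(K-1)T}{CS}},$$
where $K$ is the number of arms, $T$ the horizon, $C$ the corruption level, $S=\sum_{i\ne i^*}1/\Delta_i$ the sum of inverse gaps, and $\log_+x=\max(1,\log x)$. The Cauchy–Schwarz inequality and one quadratic inequality replace the constrained optimization, the case analysis and the Lambert function of the original proof. The Tsallis-INF theorem and its generalization to other algorithms, previously proved separately, now follow from one argument. All constants are matched or improved.

## 1 Introduction

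Tsallis-INF (Zimmert and Seldin, 2021) has pseudo-regret of optimal order in both stochastic and adversarial bandits, without being told which it faces. Its guarantees extend to adversarial regimes with a self-bounding constraint. These include stochastically constrained adversaries (Wei and Luo, 2018) and corrupted stochastic bandits (Lykouris et al., 2018). In such regimes Zimmert and Seldin obtained a bound of order $S\log T+\sqrt{CS\log T}$. Masoudian and Seldin (2021) sharpened both logarithms, with explicit constants, and proved a companion theorem for other algorithms.

Two later lines of work come closest to a simpler proof. Lee and Orabona (2025) analyze Tsallis-INF concisely and without Fenchel conjugates. They use a different estimator and learning rate, and obtain $32\sqrt{(K-1)T}$ in the adversarial regime and $256S(1+\log T)$ in the uncorrupted stochastic regime. Ito, Tsuchiya and Honda (2024) obtain the sharpened logarithms through a dyadic decomposition of the rounds. Their bounds concern an adaptive learning rate, hold up to constant factors, and depend on the smallest gap. Tsuchiya and Ito (2024) and Lee and Yoo (2026) carry that method to other feedback models. None of these results gives the explicit theorem of Masoudian and Seldin.

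Our contributions are listed below, and Table 1 compares the two proofs.

1. We prove the general theorem by substituting two values of a free parameter into one inequality for the regret. No optimization is needed.
2. We prove from scratch that Tsallis-INF meets the hypothesis of the general theorem with constant $B=1$, rather than $5/4$. A second, specialized analysis is therefore unnecessary.
3. We obtain slightly better constants, and the corruption bound holds for every $C>0$.

| Step | Masoudian and Seldin (2021) | This paper |
|---|---|---|
| Starting inequality | quoted, with an extra linear term | proved here, without that term |
| Sum over arms | a constrained quadratic program per round | Cauchy–Schwarz |
| Sum over rounds | two thresholds, three cases, a quoted summation lemma | Cauchy–Schwarz with clipped weights |
| Large $C$ | Lambert $W_{-1}$ and a quoted estimate for it | a quadratic inequality |
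| Tsallis-INF theorem | a second proof | the case $B=1$ |

*Table 1: Ingredients of the two proofs.*

## 2 Problem Setting

There are $K\ge2$ arms. In round $t$ the environment chooses $\ell_t\in[0,1]^K$, possibly at random and depending on the past. The learner computes a distribution $w_t$ from its past observations, draws $I_t\sim w_t$ with fresh randomness, and sees only $\ell_{t,I_t}$. The pseudo-regret is
$$R=\mathbb E\sum_{t=1}^T\ell_{t,I_t}-\min_i\mathbb E\sum_{t=1}^T\ell_{t,i}.$$
For $\Delta\in[0,1]^K$ and $C\ge0$, the $(\Delta,C,T)$ *self-bounding constraint* is
$$R\ge\sum_{t=1}^T\sum_i\Delta_i\,\mathbb E[w_{t,i}]-C.\tag{1}$$
As in the original theorem, whenever we assume (1) we also assume that $\Delta$ has exactly one zero entry, $i^*$.

**Additional notation.** We write $N=(K-1)T$ and $S=\sum_{i\neq i^*}1/\Delta_i$. The probability simplex in $\mathbb R^K$ is $\mathcal P$, and $\|\cdot\|$ is the Euclidean norm.

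## 3 Background: the Tsallis-INF algorithm

Let $H(v)=\sum_i\sqrt{v_i}-1$. With learning rate $\eta_t=4/\sqrt t$, Tsallis-INF plays
$$w_t=\arg\min_{v\in\mathcal P}F_t(v),\qquad F_t(v)=\langle v,\hat L_{t-1}\rangle-\sqrt t\,H(v),\qquad \hat L_t=\sum_{r\le t}\hat\ell_r.$$
Call arm $i$ *heavy* in round $t$ if $w_{t,i}\ge\eta_t^2=16/t$, and *light* otherwise. The reduced-variance loss estimates, which are unbiased, are
$$\hat\ell_{t,i}=b_{t,i}+\frac{\mathbb 1(I_t=i)(\ell_{t,i}-b_{t,i})}{w_{t,i}},\qquad b_{t,i}=\tfrac12\mathbb 1(i\text{ is heavy}).\tag{2}$$
The following is the result we reprove.

**Theorem 1 (Masoudian and Seldin, 2021).** *Let $D_0=14K\log T+\frac34\sqrt K+15$. In every environment Tsallis-INF satisfies*
$$R\le2\sqrt N+\tfrac12\sqrt T+D_0.\tag{3}$$
*Under (1), for $N\ge S^2$,*
$$R\le S\Big(\log\frac N{S^2}+6\Big)+C+2D_0.\tag{4}$$
*Under (1), for $S(\log\frac N{S^2}+1)\le C\le\frac NS$ and with $L=\log\frac N{CS}$,*
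$$R\le\sqrt{CS}\,(\sqrt L+5)+S(L+\sqrt{2L}+2)+2D_0.\tag{5}$$

**Remark.** The condition $N\ge S^2$ for (4) is absent from the original statement but is imposed in its proof, which requires $\alpha\ge S/\sqrt N$ and then takes $\alpha=1$. Some such condition is necessary. For $K=2$, $T=1$, $C=0$ and losses $(0,\delta)$, the regret is nonnegative, while the right side of (4) tends to $-\infty$ as $\delta\to0$. The version below needs no such condition.

## 4 Main Results

We first state the bounds for Tsallis-INF and check that they imply Theorem 1. We then state the general result from which they follow.

### 4.1 Regret bounds for the Tsallis-INF algorithm

**Theorem 2.** *Let $D_T=\frac34\sqrt K+\sum_{t=1}^T\min\{\frac32,\frac{14K}t\}$. In every environment Tsallis-INF satisfies*
$$R\le2\sqrt N+D_T.\tag{6}$$
*Under (1) it also satisfies*
$$R\le S\Big(\log_+\frac{eN}{S^2}+2\Big)+C+2D_T,\tag{7}$$
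*and, if $C>0$, with $\Lambda=\log_+\frac{eN}{CS}$,*
$$R\le\sqrt{CS}\,(\sqrt\Lambda+1)+S\big(\Lambda+\tfrac12\sqrt\Lambda\big)+2D_T.\tag{8}$$

The proof is in Appendix B. To deduce Theorem 1, note that $D_T\le\frac34\sqrt K+\frac32+14K\log T\le D_0$. So (6) gives (3). For $N\ge S^2$, (7) gives (4) with $3$ in place of $6$. For $C\le N/S$ we have $\Lambda=1+L$ and $\sqrt\Lambda\le1+\sqrt L$, hence
$$\sqrt\Lambda+1\le\sqrt L+2,\qquad\Lambda+\tfrac12\sqrt\Lambda\le L+\sqrt{2L}+2.\tag{9}$$
Thus (8) gives (5) with $2$ in place of $5$.

The order stated in the abstract follows from (7) when $C\le S$ and from (8) when $C>S$. The remainder is absorbed: with $k=K-1\le S$ we have $D_T=O(k\log_+(T/k))$, and
$$k\log_+\frac Tk\le k\log_+\frac N{S^2}+2k\log\frac Sk\le3S\log_+\frac N{S^2}.$$

### 4.2 A general bound under the self-bounding constraint

**Theorem 3.** *Suppose that an algorithm with $K$ actions satisfies, for some action $i^*$ and constants $B>0$ and $D\ge0$,*
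$$R\le B\sum_{t=1}^T\sum_{i\ne i^*}\sqrt{\frac{\mathbb E[w_{t,i}]}t}+D.\tag{10}$$
*Then*
$$R\le2B\sqrt N+D.\tag{11}$$
*If (1) holds with the same $i^*$, then*
$$R\le B^2S\Big(\log_+\frac{eN}{B^2S^2}+2\Big)+C+2D,\tag{12}$$
*and, if $C>0$, with $\Lambda=\log_+\frac{eN}{CS}$,*
$$R\le B\sqrt{CS}\,(\sqrt\Lambda+1)+B^2S\big(\Lambda+\tfrac12\sqrt\Lambda\big)+2D.\tag{13}$$

This contains the general theorem of Masoudian and Seldin. Bound (11) is identical to theirs. So is (12) when $N\ge B^2S^2$, the range that their proof covers. Inserting (9) into (13) gives their bound for large $C$.

## 5 Proofs

This section proves Theorem 3. The appendices verify (10) for Tsallis-INF. No result from the bandit literature is assumed in either place.

### 5.1 Overview of the Key Ideas

Applied directly to (10), Cauchy–Schwarz gives $R\le D+B\sqrt{S(R+C)(1+\log T)}$. Solving an inequality of this kind for the regret is a known device; see Gaillard et al. (2014) and, with corruptions, Ito (2021).

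The factor $1+\log T$ comes from $\sum_t1/t$, and it overcharges the early rounds. Masoudian and Seldin observed that these rounds are better controlled by the fact that $w_t$ is a distribution. We implement their observation by clipping the weights $1/\sqrt t$ before applying Cauchy–Schwarz. This is the classical splitting of a sequence into an $\ell_1$ part and an $\ell_2$ part (see Montgomery-Smith, 1990). The outcome, inequality (14), resembles the dyadic bound of Ito, Tsuchiya and Honda (2024, Lemma 3), but its constants are tight enough to give Theorem 3.

For Tsallis-INF, the inequality that Masoudian and Seldin take from Zimmert and Seldin has the form (10) with $B=1$, plus the term $\sum_t\sum_{i\ne i^*}\mathbb E[w_{t,i}]/(4\sqrt t)$. That term is what forces a second proof. Like Zimmert and Seldin, we subtract a constant from all loss estimates when bounding the stability. Choosing this constant to depend on $\|w_t\|$ makes the extra term disappear.

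### 5.2 Proof of Theorem 3

Put $x_t=\sum_{i\ne i^*}\sqrt{\mathbb E[w_{t,i}]}$, so that (10) reads $R\le B\sum_tx_t/\sqrt t+D$.

#### The unconstrained adversarial regime (equation (11))

Cauchy–Schwarz gives $x_t\le\sqrt{K-1}$. Since $\sum_t1/\sqrt t\le2\sqrt T$, (11) follows.

#### One inequality for the self-bounding regime

Cauchy–Schwarz also gives $x_t^2\le S\sum_i\Delta_i\mathbb E[w_{t,i}]$. By (1),
$$\sum_tx_t^2\le S(R+C).$$
Fix a real number $\tau>0$ and define the clipped weights $c_t=1/\sqrt{\max(t,\tau)}$. Bounding sums of nonincreasing functions by integrals, we get
$$\sum_{t=1}^T\Big(\frac1{\sqrt t}-c_t\Big)\le\int_0^\tau\Big(\frac1{\sqrt u}-\frac1{\sqrt\tau}\Big)du=\sqrt\tau,\qquad\sum_{t=1}^Tc_t^2\le\int_0^T\frac{du}{\max(u,\tau)}\le\log_+\frac{eT}\tau.$$
Use $x_t\le\sqrt{K-1}$ on the nonnegative weights $1/\sqrt t-c_t$, and Cauchy–Schwarz on the weights $c_t$:
$$\sum_t\frac{x_t}{\sqrt t}\le\sqrt{(K-1)\tau}+\sqrt{S(R+C)\log_+\frac{eT}\tau}.$$
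Writing $\theta=(K-1)\tau$, we conclude that for every $\theta>0$,
$$R\le B\sqrt\theta+D+\sqrt{A(R+C)},\qquad\text{where }A=B^2S\log_+\frac{eN}\theta.\tag{14}$$

#### The general bound (equation (12))

Take $\theta=B^2S^2$. Since $\sqrt{A(R+C)}\le\frac12(A+R+C)$, inequality (14) gives $R\le A+2B^2S+C+2D$. This is (12).

#### The refined bound (equation (13))

Take $\theta=CS$, so that $A=B^2S\Lambda$. Put
$$z=R-B\sqrt{CS},\qquad q=\sqrt A\,\big(\sqrt C+\tfrac12B\sqrt S\big)=B\sqrt{CS\Lambda}+\tfrac12B^2S\sqrt\Lambda.$$
In this notation (13) says $z\le A+2D+q$, so we may assume $z\ge D$. Squaring (14) then gives
$$(z-D)^2\le A\big(z+C+B\sqrt{CS}\big)\le Az+q^2.$$
Hence $z(z-A-2D)\le q^2$. If $z>A+2D+q$, both factors on the left would exceed $q$, a contradiction. ∎

## 6 Discussion

The two self-bounding guarantees of Masoudian and Seldin are the cases $\theta=B^2S^2$ and $\theta=CS$ of inequality (14). This also explains the two logarithms. Each is a harmonic sum over the rounds after time $\theta/(K-1)$, and the earlier rounds are paid for at the adversarial rate. Because Tsallis-INF satisfies (10) with $B=1$, nothing is lost by treating it as an instance of the general theorem. Like the original proof, ours relies on the uniqueness of the zero entry of $\Delta$.

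## Appendix A. A Technical Lemma

Fix a round $t$, a loss vector $\ell\in[0,1]^K$, and $w\in\mathcal P$ with positive entries. Let $\hat\ell^{(j)}$ be the estimate (2) obtained when arm $j$ is drawn from $w$. Define the *stability* of $g\in\mathbb R^K$ by
$$s_t(w,g)=\max_{v\in\mathcal P}\Big\{\langle w-v,g\rangle-\sqrt t\sum_i\frac{(\sqrt{v_i}-\sqrt{w_i})^2}{2\sqrt{w_i}}\Big\}.$$
Subtracting the same constant from every entry of $g$ leaves this quantity unchanged.

**Lemma 4.**
$$\sum_jw_j\,s_t(w,\hat\ell^{(j)})\le\frac{\sum_j\sqrt{w_j}-\|w\|}{2\sqrt t}+\min\Big\{\frac32,\frac{14K}t\Big\}.$$

*Proof.* With $d_i=\sqrt{v_i}-\sqrt{w_i}$, coordinate $i$ contributes $-2\sqrt{w_i}\,g_id_i-\big(g_i+\frac{\sqrt t}{2\sqrt{w_i}}\big)d_i^2$ to the expression in braces. Completing the square gives the standard estimate (compare Gan, 2026, proof of Lemma 7)
$$s_t(w,g)\le\sum_i\frac{2w_i^{3/2}g_i^2}{\sqrt t+2\sqrt{w_i}\,g_i},\tag{15}$$
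valid whenever all denominators are positive.

Let $m_j=\sqrt{w_j}-w_j^2/\|w\|$, which lies in $[0,\sqrt{w_j}]$. Since $\sum_jm_j=\sum_j\sqrt{w_j}-\|w\|$, it suffices to show that for each $j$,
$$w_j\,s_t(w,\hat\ell^{(j)})\le\frac{m_j}{2\sqrt t}+\min\Big\{\frac{3w_j}2,\frac{14}t\Big\}.\tag{16}$$

**Arm $j$ is light.** Entry $j$ of $\hat\ell^{(j)}$ lies in $[0,1/w_j]$, and the other entries lie in $[0,\frac12]$. Hence $s_t(w,\hat\ell^{(j)})\le\langle w,\hat\ell^{(j)}\rangle\le\frac32$. Also, by (15),
$$w_j\,s_t(w,\hat\ell^{(j)})\le\frac{2w_j}{\sqrt t}\Big(\frac1{\sqrt{w_j}}+\frac14\Big)\le\frac{5\sqrt{w_j}}{2\sqrt t}\le\frac{10}t.$$
These two bounds give (16).

**Arm $j$ is heavy.** Let $\gamma=\sqrt{w_j}/\|w\|$, so that $\gamma\le1/\sqrt{w_j}$. Obtain $g$ by subtracting $\frac12+\gamma(\ell_j-\frac12)$ from every entry of $\hat\ell^{(j)}$. Since $|\ell_j-\frac12|\le\frac12$,
$$2|g_j|\le\frac1{w_j}-\gamma,\qquad2|g_i|\le\gamma\ \text{ for heavy }i\ne j,\qquad2|g_i|\le\gamma+1\ \text{ for light }i.$$
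Expanding the squares,
$$4w_j\sum_iw_i^{3/2}g_i^2\le\sqrt{w_j}-\frac{2w_j^2}{\|w\|}+\frac{w_j^2}{\|w\|^2}\sum_iw_i^{3/2}+w_j(2\gamma+1)\sum_{i\text{ light}}w_i^{3/2}\le m_j+\frac{12}{\sqrt t}.$$
The last step uses $\sum_iw_i^{3/2}\le\|w\|$ (Cauchy–Schwarz), $w_j(2\gamma+1)\le3$, and $\sum_{i\text{ light}}w_i^{3/2}\le4/\sqrt t$.

Put $\varepsilon=2/\sqrt{tw_j}\le\frac12$. Every $i$ satisfies $2\sqrt{w_i}\,|g_i|\le2/\sqrt{w_j}=\varepsilon\sqrt t$. The denominators in (15) are therefore at least $(1-\varepsilon)\sqrt t\ge\sqrt t/(1+2\varepsilon)$, and
$$w_j\,s_t(w,\hat\ell^{(j)})\le\frac{1+2\varepsilon}{2\sqrt t}\Big(m_j+\frac{12}{\sqrt t}\Big)\le\frac{m_j}{2\sqrt t}+\frac2t+\frac{12}t.$$
Since $14/t\le w_j$, this gives (16). ∎

## Appendix B. Proof of Theorem 2

By Theorem 3, it suffices to prove (10) with $B=1$ and $D=D_T$ for an arbitrary arm $i^*$. We use the usual split into stability and penalty (Zimmert and Seldin, 2021), written without conjugates as in Lee and Orabona (2025).

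Let $\Phi_t=\min_{v\in\mathcal P}\{\langle v,\hat L_t\rangle-\sqrt t\,H(v)\}$. Then $\Phi_0=0$. Also $\Phi_T\le\hat L_{T,i}$ for every $i$, because $H$ vanishes at the vertices of $\mathcal P$.

The square root has infinite slope at zero, so $w_t$ has positive entries and $\nabla F_t(w_t)$ is a multiple of the all-ones vector. Hence for $v\in\mathcal P$,
$$F_t(v)-F_t(w_t)=F_t(v)-F_t(w_t)-\langle\nabla F_t(w_t),v-w_t\rangle=\sqrt t\sum_i\frac{(\sqrt{v_i}-\sqrt{w_{t,i}})^2}{2\sqrt{w_{t,i}}}.$$
It follows that
$$s_t(w_t,\hat\ell_t)=\langle w_t,\hat\ell_t\rangle+F_t(w_t)-\Phi_t.$$
Taking $v=w_t$ in the definition of $\Phi_{t-1}$ gives
$$\Phi_{t-1}\le F_t(w_t)+(\sqrt t-\sqrt{t-1})H(w_t).$$
Combine the last two displays and sum over $t$, so that the $\Phi_t$ telescope. Since the estimates are unbiased, taking expectations yields
$$R\le\mathbb E\sum_{t=1}^T\Big[s_t(w_t,\hat\ell_t)+(\sqrt t-\sqrt{t-1})H(w_t)\Big].$$

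Write $\sqrt t-\sqrt{t-1}=\frac1{2\sqrt t}+\delta_t$, where $\delta_t\ge0$ and $\delta_1=\frac12$. For $t\ge2$, the inequality $\frac1{a+b}\le\frac1{4a}+\frac1{4b}$ gives $\delta_t\le\frac1{4\sqrt{t-1}}-\frac1{4\sqrt t}$. Thus $\sum_t\delta_t\le\frac34$, and $\sum_t\delta_tH(w_t)\le\frac34\sqrt K$.

Now apply Lemma 4 in each round, conditionally on the past and on $\ell_t$:
$$R\le\mathbb E\sum_{t=1}^T\frac{2\sum_i\sqrt{w_{t,i}}-1-\|w_t\|}{2\sqrt t}+D_T.$$
Arm $i^*$ drops out, because
$$2\sqrt{w_{t,i^*}}\le1+w_{t,i^*}\le1+\|w_t\|.$$
Jensen's inequality $\mathbb E\sqrt{w_{t,i}}\le\sqrt{\mathbb E[w_{t,i}]}$ then gives (10) with $B=1$ and $D=D_T$. ∎
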